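\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\proba}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}

\title{Estimation of bid-ask spreads \\ without a model for the mid price}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Brouty, Garcin, and Roccaro obtain asymptotically normal estimators of the bid-ask spread for a fractional Brownian mid price with independent trades, and for a Brownian mid price with autocorrelated trades. We remove the price model. A single estimator, built from zeros of the empirical characteristic function, is $\sqrt n$-consistent and asymptotically normal for every stationary ergodic sequence of mid-price returns whose characteristic functions do not vanish. No Gaussianity, moment, or mixing condition is imposed on the price. The trades, symmetric and independent of the price, may at the same time have an unknown short-range dependence. In this setting, the moments of all orders do not identify the spread. We also find, with its exact constant, the smallest spread that can be estimated from independent trades near a fractional Brownian price, and the minimax rate exponent above it. In the Brownian case, this threshold is $\pi\sigma/\sqrt{2\log n}$.
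\end{abstract}

\section{Introduction}

When quotes are not available, the bid-ask spread has to be inferred from transaction prices. One must then separate the bounce between bid and ask from the movements of the mid price. This is usually done with a model of the mid price, and an error in that model becomes a bias in the spread.

Roll's estimator assumes uncorrelated mid-price returns~\cite{Roll}, and so do its successors based on high and low prices~\cite{CS,AR,AGK}. Brouty, Garcin, and Roccaro~\cite{BGR} allow for serial dependence by combining variances at several time scales. Their Theorem~2 treats a fractional Brownian motion (fBm) with independent trades. It states asymptotic normality for a known Hurst exponent $H\leq 3/4$, and for $H\leq 1/2$ when $H$ is estimated. Their Theorem~3 treats a Brownian motion with exponentially correlated trades. When both dependences are present, they propose an estimator but no limit theorem. The mid price is always Gaussian, with a parametric covariance.

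The closest work on non-Gaussian prices is due to Chen, Linton, and Yi~\cite{CLY} and to Chen, Linton, Schneeberger, and Yi~\cite{CLSY}. Using characteristic functions, they obtain identification without moment conditions, including for serially dependent trades, and $\sqrt n$-normal estimators in several extensions of Roll's model. Their identities use the factorization of the joint characteristic function of successive mid-price returns, which fails for an fBm with $H\neq1/2$. Moments of a dependent microstructure noise can be estimated around a semimartingale~\cite{JLZ,LL}, and efficient inference for a noisy fBm is studied in~\cite{ST}. In the deconvolution literature, the support of a discrete signal can be estimated under Gaussian white noise~\cite{GG}, and a noise with independent coordinates can be separated from a suitably dependent light-tailed signal~\cite{GLL}.

Our main result, Theorem~\ref{thm:clt}, gives a $\sqrt n$-normal estimator and a consistent standard error when both the distribution and the serial dependence of the mid-price returns are unknown. It applies to the four price and trade dynamics of~\cite{BGR}, for every $H\in(0,1)$, and also to prices with jumps, stochastic volatility, or infinite variance. We know of no earlier result of this generality. Proposition~\ref{pro:moments} shows that it is out of reach of moment methods. Theorem~\ref{thm:small} measures the cost of leaving the Gaussian model when the spread is small.

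The method uses the fact that the bounce creates zeros in the characteristic function of the returns. These zeros repeat with a period fixed by the spread, and an independent mid price cannot move them. Reading a convolution factor from Fourier zeros is an old idea in image deblurring~\cite{Cannon,LB}, and the first zero of an empirical characteristic function is studied for independent data in~\cite{HH}.

Section~\ref{sec:estim} presents the model, the identification results, and the estimator. Section~\ref{sec:small} deals with small spreads, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Market model and spread estimation}\label{sec:estim}

\subsection{General statement of the problem}

We take the sampling step as the unit of time. As in~\cite{BGR}, the observed log-price is
\begin{equation}\label{eq:model}
p_t=p^\star_t+\eta_t,\qquad \eta_t=\frac S2\,\eps_t,
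\end{equation}
where $p^\star$ is the logarithmic mid price, $S$ the spread, and $\eps_t\in\{-1,1\}$ the trade sign. The level of $p^\star$ is unknown, and the data are the returns $X_t=p_t-p_{t-1}$ for $1\leq t\leq n$. We write $X^\star_t=p^\star_t-p^\star_{t-1}$. We keep the standing assumption of~\cite{BGR}.

\begin{assum}\label{assum:indep}
The processes $p^\star$ and $\eps$ are independent.
\end{assum}

Let $\alpha(l)$ be the strong mixing coefficient of $\eps$, that is, the supremum of $|\proba(A\cap B)-\proba(A)\proba(B)|$ over $A\in\sigma(\eps_t,t\leq0)$ and $B\in\sigma(\eps_t,t\geq l)$.

\begin{assum}\label{assum:trades}
The sequence $\eps$ is stationary, has the same law as $-\eps$, and satisfies $\sum_{l\geq1}\alpha(l)<\infty$.
\end{assum}

The law of $\eps$ is otherwise unknown. The assumption holds for independent signs, for the symmetric Markov chain underlying the calculations of~\cite{BGR} on correlated trades, and for the sign of a stationary centred Ornstein-Uhlenbeck process.

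\begin{assum}\label{assum:price}
Almost surely, for every $d\geq1$, the empirical distribution of the vectors $(X^\star_{t+1},\dots,X^\star_{t+d})$, $0\leq t\leq n-d$, converges weakly to a probability measure $\mu_d$ whose characteristic function has no zero in $\mathbb R^d$.
\end{assum}

This is a condition on the path of $p^\star$, which may even be deterministic. For stationary ergodic returns, the convergence is automatic and $\mu_d$ is the law of $(X^\star_1,\dots,X^\star_d)$. The absence of zeros then holds in the following cases.
\begin{itemize}
\item The returns are jointly infinitely divisible~\cite[Lemma 7.5]{Sato}. This includes Gaussian processes with any autocorrelation and drift, L\'evy processes, L\'evy-driven moving averages, and fractional stable motions.
\item The returns are jointly Gaussian and centred conditionally on a latent process, such as a volatility, a clock, or a random Hurst exponent. The characteristic function is then an average of positive functions.
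\item The returns are a sum of independent components of these two kinds.
\end{itemize}

\subsection{Identification of the spread}

The estimators of~\cite{Roll,BGR} use second moments. In our framework, going to higher moments is of no help.

\begin{pro}\label{pro:moments}
Let the signs be independent and symmetric, and let $S,S'\geq0$. There are two mid prices satisfying Assumptions~\ref{assum:indep} and~\ref{assum:price} such that the observed returns, with spread $S$ for the first and $S'$ for the second, have the same finite joint moments of all orders.
\end{pro}

The proof is in Appendix~\ref{sec:proofMoments}. We thus look away from the origin, at the zeros of the characteristic function $\varphi_d$ of $(X_1,\dots,X_d)$. A zero $z$ of a continuous function $F$ of one variable is called \emph{simple} if $F(u)/(u-z)$ has a finite non-zero limit as $u\to z$.

\begin{pro}\label{pro:ident}
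In model~\eqref{eq:model} with Assumption~\ref{assum:indep}, let $\eps$ be stationary, ergodic, and equal in law to $-\eps$. Suppose that, for every $d$, the characteristic function of $(X^\star_1,\dots,X^\star_d)$ has no real zero. Then the law of the observed returns determines $S$, as follows.

If $S=0$, no $\varphi_d$ has a real zero. If $S>0$, some $\varphi_d$ has a simple zero along a line parallel to a coordinate axis. On every such line, all the zeros are simple and, in increasing order, satisfy
\begin{equation}\label{eq:period}
z_{k+2}-z_k=\frac{2\pi}{S}.
\end{equation}
\end{pro}

The proof is in Appendix~\ref{sec:proofIdent}. Neither the absence of zeros nor the symmetry can simply be dropped. Without the first condition, $p$ is itself an admissible mid price with zero spread. The same happens for independent signs of mean $m\neq0$, because $\cos x+\ii m\sin x$ never vanishes.

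\subsection{Estimator for serially dependent prices and trades}

We call \emph{probe} a triple $(L,w,R)$, where $L$ and $R$ are positive integers and $w$ is a positive rational. We fix any enumeration of the probes. For a given probe with $2L<n$, we set
$$\xi_t(u)=u\,(p_{t+L}-p_t)-w\,(p_t-p_{t-L}),\qquad \widehat\varphi(u)=\av{e^{\ii\xi_t(u)}},$$
where $\av{\cdot}$ denotes the average over all the available dates $t$.

Let $\mathcal G_n=n^{-1/2}\mathbb Z$ and $h=n^{-1/2}\lceil n^{2/5}\rceil\sim n^{-1/10}$. A point $u\in\mathcal G_n$ with $|u|\leq R+h$ is a \emph{dip} if it is the leftmost minimizer of $|\widehat\varphi|$ on $\mathcal G_n\cap[u-h,u+h]$ and if
\begin{equation}\label{eq:dip}
|\widehat\varphi(u)|\leq h^2,\qquad |\widehat\varphi(u+h)|\geq h^{3/2}.
\end{equation}
The first inequality detects a zero, and the second checks that it is simple.

Among the first $n$ probes, we select the first one with $2L<n$ and at least three dips. If there is none, we set $\widehat S=0$. Otherwise, let $\widetilde z_1<\widetilde z_2<\widetilde z_3$ be its three leftmost dips. We correct the outer two by a Newton step and use equation~\eqref{eq:period}:
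\begin{equation}\label{eq:estimator}
\widehat d_k=\frac{\widehat\varphi(\widetilde z_k+h)}{h},\qquad
\widehat z_k=\widetilde z_k-\re\frac{\widehat\varphi(\widetilde z_k)}{\widehat d_k},\qquad
\widehat S=\frac{2\pi}{\widehat z_3-\widehat z_1}.
\end{equation}

For the standard error, we split the available dates into consecutive blocks $I_1,\dots,I_M$ of length $m=\lfloor n^{1/4}\rfloor$, discard the remainder, and define
\begin{equation}\label{eq:omegahat}
\widehat\psi_t=\frac{\widehat S^2}{2\pi}\re\left(\frac{e^{\ii\xi_t(\widetilde z_3)}}{\widehat d_3}-\frac{e^{\ii\xi_t(\widetilde z_1)}}{\widehat d_1}\right),\qquad
\widehat\omega^2=\frac1{Mm}\sum_{j=1}^M\Big(\sum_{t\in I_j}\widehat\psi_t\Big)^2.
\end{equation}
Any quantity left undefined by these formulas is set to zero.

\begin{thm}\label{thm:clt}
In model~\eqref{eq:model} with $S>0$, let Assumptions~\ref{assum:indep}, \ref{assum:trades}, and~\ref{assum:price} hold. Then, conditionally on almost every path of $p^\star$,
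$$\sqrt n\left(\widehat S-S\right)\overset{d}{\longrightarrow}\mathcal N(0,\omega^2),\qquad \widehat\omega^2\overset{\proba}{\longrightarrow}\omega^2,$$
where $\omega^2<\infty$ is given in equation~\eqref{eq:omega} and depends on the path only through $(\mu_d)_{d\geq1}$. In particular, for stationary ergodic mid-price returns, $\omega$ is a constant and both limits hold unconditionally.

Moreover, $\omega>0$ if $\eps$ is a Markov chain with positive transition probabilities and every $\mu_d$ has full support.
\end{thm}

The proof is in Appendix~\ref{sec:proofCLT}. At a zero of the characteristic function of the bounce, each term of $\widehat\varphi$ is centred conditionally on the whole mid-price path. The fluctuations are thus controlled by the trades alone, however long the memory of the price. Working on a grid, which is Le Cam's discretization device~\cite[Section 5.7]{vdV}, removes the need for any moment.

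When $\omega>0$, the interval $\widehat S\pm1.96\,\widehat\omega/\sqrt n$ has asymptotic coverage $95\%$. This applies to the fully autocorrelated model of~\cite{BGR}, with an fBm and Markov signs, for all $H\in(0,1)$. None of the three nuisance parameters of that model has to be estimated.

\section{An application to small spreads}\label{sec:small}

The zeros lie at frequencies of order $1/S$. If the spread is small compared with the volatility, the characteristic function of the price is exponentially small there, and the zeros are hard to locate. We show that no method escapes this difficulty, even very close to the model of~\cite[Theorem 2]{BGR}.

In this section, the signs are independent and symmetric. Let $B^H$ be a standard fBm, with $H\in(0,1)$ and $\sigma>0$ fixed and known. Let $\mathcal M_n$ be the class of mid prices
$$p^\star=\sigma B^H+J,$$
where $B^H$, $J$, and $\eps$ are independent, and the increments of $J$ are stationary, centred, $1$-dependent, jointly infinitely divisible, and of variance at most $(\log n)^{-1/2}$. The vanishing perturbation $J$ may describe jumps or pricing errors. All these prices satisfy Assumption~\ref{assum:price}.

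The relevant measure of volatility is the error made in interpolating one price from all the others:
\begin{equation}\label{eq:v}
v=\inf\Big\{\Var\Big(\sum_jc_j\sigma B^H_j\Big):\ (c_j)_{j\in\mathbb Z}\text{ finitely supported},\ c_0=1,\ \sum_jc_j=0\Big\}.
\end{equation}
Lemma~\ref{lem:fbm} gives a formula for $v$, which equals $\sigma^2/2$ when $H=1/2$. We define
$$s_n=\pi\sqrt{\frac{v}{\log n}}.$$

\begin{thm}\label{thm:small}
\begin{itemize}
\item[(i)] Let $\kappa>1$, $b=\frac12(1-\kappa^{-2})$, and $\vartheta>0$. There is an estimator $\check S$ such that
$$\sup\proba\left(|\check S-S|>n^{-b+\vartheta}\right)\longrightarrow0,$$
whereas every estimator $\bar S$ based on $X_1,\dots,X_n$ satisfies
$$\liminf_{n\to\infty}\ \sup\proba\left(|\bar S-S|>n^{-b-\vartheta}\right)\geq\frac12.$$
Both suprema are over $S\in[\kappa s_n,1]$ and $p^\star\in\mathcal M_n$.
\item[(ii)] Let $0<\kappa<1$. For any two sequences of spreads in $[0,\kappa s_n]$, there are two sequences of mid prices in $\mathcal M_n$ such that the total variation distance between the resulting laws of $(X_1,\dots,X_n)$ tends to zero.
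\end{itemize}
\end{thm}

The proof is in Appendix~\ref{sec:proofSmall}. The estimator $\check S$ locates the first zero of the characteristic function of an interpolation residual. For $H=1/2$, one can take the residual $p_t-(p_{t-1}+p_{t+1})/2$. Below $s_n$, a spread cannot be told from zero uniformly over the class. Just above $s_n$, it can be estimated at a polynomial rate, and locating a zero attains the best exponent.

As an order of magnitude, the Brownian design of~\cite{BGR} has about $480$ returns and a daily volatility of $3\%$. This gives $s_n\approx0.12\%$, to be compared with their reference spread of $0.5\%$.

\section{Conclusion}\label{sec:conclusion}

The spread can be estimated at the parametric rate, with a Gaussian limit, without specifying the distribution or the serial dependence of the mid price. The information lies in the zeros of the characteristic function. For independent trades and a nearly fractional Brownian price, the visibility of the first zero determines exactly how small an estimable spread can be.

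These results are asymptotic, and we report no numerical study. We do not claim that the variance in Theorem~\ref{thm:clt} is minimal, and combining several probes is a natural next step. The limit theorem does not cover long memory in the trades, nor dependence between trades and the mid price.

\appendix

\section{Useful lemmas}

In the proofs, $c$ and $C$ denote positive constants that do not depend on $n$. We set $\alpha(l)=1$ for $l\leq0$. We use Ibragimov's inequality~\cite{Ibragimov}: bounded complex variables $Y$ and $Y'$, measurable with respect to $(\eps_s)_{s\leq t}$ and $(\eps_s)_{s\geq t+l}$ respectively, satisfy
\begin{equation}\label{eq:cov}
|\Cov(Y,Y')|\leq16\,\|Y\|_\infty\|Y'\|_\infty\,\alpha(l).
\end{equation}
The first lemma is the classical blocking argument, written for non-stationary terms.

\begin{lem}\label{lem:mixing}
Let Assumption~\ref{assum:trades} hold. For each $t$, let $Y_t$ be a centred function of $\eps_{t-L},\dots,\eps_{t+L}$, bounded in modulus by a constant $y_t$.
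\begin{itemize}
\item[(a)] For every finite set $I$, $\E|\sum_{t\in I}Y_t|^2\leq C\sum_{t\in I}y_t^2$, where $C$ depends only on $L$ and $\alpha$.
\item[(b)] If the $Y_t$ are real, $\sup_ty_t<\infty$, and $n^{-1}\Var(\sum_{t=1}^nY_t)\to\omega^2$, then $n^{-1/2}\sum_{t=1}^nY_t$ converges in distribution to $\mathcal N(0,\omega^2)$.
\end{itemize}
\end{lem}

\begin{proof}
Part (a) follows from $|\Cov(Y_s,Y_t)|\leq8(y_s^2+y_t^2)\,\alpha(|t-s|-2L)$.

For (b), note that $l\alpha(l)\to0$, because $\alpha$ is non-increasing and summable. We can thus let $\theta_n\to0$ so slowly that $k=\lfloor\theta_n\sqrt n\rfloor$ and $k'=\lfloor\theta_n^2\sqrt n\rfloor$ satisfy $k'\to\infty$ and $(n/k)\,\alpha(k'-2L)\to0$. Split the dates into alternating long and short blocks, of lengths $k$ and $k'$. By (a), the short blocks and the remainder contribute a variance $o(n)$.

The covariances between distinct long blocks add up to at most $Cn\sum_{l\geq k'}\alpha(l-2L)=o(n)$. The variances of the long blocks therefore add up to $n\omega^2+o(n)$. By~\eqref{eq:cov}, the characteristic function of their sum differs from the product of their characteristic functions by at most $16(n/k)\,\alpha(k'-2L)\to0$. Each long block is bounded by $Ck=o(\sqrt n)$, so Lindeberg's theorem concludes.
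\end{proof}

The next lemma says that, below its first zero, the cosine is a ratio of two infinitely divisible characteristic functions. Splitting a signed L\'evy measure in this way is the idea behind quasi-infinitely divisible laws~\cite{LPS}.

\begin{lem}\label{lem:cos}
For every $\delta\in(0,1)$, there are two symmetric compound Poisson laws, with moments of all orders, whose characteristic functions $\chi_+$ and $\chi_-$ satisfy
$$\cos(x)\,\chi_-(x)=\chi_+(x)\qquad\text{for }|x|\leq(1-\delta)\pi/2.$$
\end{lem}

\begin{proof}
Extend $\log\cos$ from this interval to an even, $2\pi$-periodic, $C^\infty$ function. This function vanishes at $0$, so it equals $\sum_{k\geq1}\beta_k(\cos kx-1)$, where the real coefficients $\beta_k$ decay faster than any power. Take $\chi_\pm(x)=\exp\sum_{k\geq1}\max(\pm\beta_k,0)(\cos kx-1)$.
\end{proof}

Let $f$ be the spectral density of the increments of $\sigma B^H$, normalized so that their autocovariance is $\frac1{2\pi}\int_{-\pi}^\pi e^{\ii l\lambda}f(\lambda)d\lambda$. This autocovariance is $\mathcal O(l^{2H-2})$. On $[-\pi,\pi]\setminus\{0\}$, the function $f$ is even, continuous, and bounded above and below by positive multiples of $|\lambda|^{1-2H}$~\cite[Section 7.2]{SaT}. Hence
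$$\gamma(\lambda)=|1-e^{\ii\lambda}|^2/f(\lambda)$$
extends to a continuous periodic function. Part (a) below is Kolmogorov's interpolation formula.

\begin{lem}\label{lem:fbm}
\begin{itemize}
\item[(a)] We have $1/v=\frac1{2\pi}\int_{-\pi}^\pi\gamma(\lambda)d\lambda$.
\item[(b)] For every $v_0\in(0,v)$, there is an integer $Q$ with the following property. Let $n\geq1$ and let $I$ be a residue class modulo $Q$ in $\{0,\dots,n\}$. Let $G_t$ be independent $\mathcal N(0,v_0)$ variables for $t\in I$, and $G_t=0$ otherwise. Then the first $n$ increments of $\sigma B^H$ are distributed as those of $G$ plus an independent Gaussian vector.
\end{itemize}
\end{lem}

\begin{proof}
For a finitely supported sequence $x$, let $\mathcal Fx(\lambda)=\sum_jx_je^{\ii j\lambda}$. The sequence sums to zero if and only if $\mathcal Fx=(1-e^{\ii\lambda})P$ for a trigonometric polynomial $P$. In that case,
$$V(x):=\Var\Big(\sum_jx_j\sigma B^H_j\Big)=\frac1{2\pi}\int|P|^2f=\frac1{2\pi}\int\frac{|\mathcal Fx|^2}{\gamma}.$$
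The linear form $P\mapsto x_0=\frac1{2\pi}\int(1-e^{\ii\lambda})P$ has squared norm $\frac1{2\pi}\int\gamma$ on $L^2(f\,d\lambda/2\pi)$, where trigonometric polynomials are dense. Taking the real part of $x$ does not increase $\int|P|^2f$. This proves (a).

The Riemann sums $\gamma_Q(\lambda)=Q^{-1}\sum_{k=1}^Q\gamma(\lambda+2\pi k/Q)$ converge uniformly to $1/v$. Choose $Q$ such that $\gamma_Q\leq1/v_0$. Let $x$ be a real zero-sum sequence on $\{0,\dots,n\}$, and let $y$ be its restriction to $I$, extended by zero. The function $|\mathcal Fy|^2$ has period $2\pi/Q$, so the Cauchy-Schwarz inequality gives
$$\|y\|_2^4=\Big(\sum_jx_jy_j\Big)^2\leq V(x)\,\frac1{2\pi}\int|\mathcal Fy|^2\gamma=V(x)\,\frac1{2\pi}\int|\mathcal Fy|^2\gamma_Q\leq\frac{V(x)\,\|y\|_2^2}{v_0}.$$
Thus $\Var(\sum_jx_jG_j)=v_0\|y\|_2^2\leq V(x)$. The difference between the two covariance matrices of increments is therefore positive semidefinite, which proves (b).
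\end{proof}

\section{Proofs for the general market model}

\subsection{Proof of Proposition~\ref{pro:moments}}\label{sec:proofMoments}

\begin{proof}
Apply Lemma~\ref{lem:cos} with $\delta=1/2$. Let $(J_t)$ and $(J'_t)$ be i.i.d.\ sequences, independent of $B^H$ and $\eps$, with characteristic functions $\chi_-(Su/2)\chi_+(S'u/2)$ and $\chi_-(S'u/2)\chi_+(Su/2)$. The mid prices $\sigma B^H+J$ and $\sigma B^H+J'$ have stationary, ergodic, infinitely divisible returns, so Assumption~\ref{assum:price} holds.

The variables $J_t+S\eps_t/2$ and $J'_t+S'\eps_t/2$ have moments of all orders. Near the origin, both have the characteristic function $\chi_+(Su/2)\chi_+(S'u/2)$, so their moments coincide. By independence, so do all the joint moments of the observed returns.
\end{proof}

\subsection{Proof of Proposition~\ref{pro:ident}}\label{sec:proofIdent}

\begin{proof}
By independence, $\varphi_d=\varphi_d^\star g_d$, where $\varphi_d^\star$ is continuous without zeros and $g_d$ is the characteristic function of the first $d$ increments of $\eta$. Along any line, $\varphi_d$ and $g_d$ thus have the same zeros and the same simple zeros. If $S=0$, then $g_d=1$.

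Let $S>0$. By symmetry, $g_d$ is real. An increment of $\eta$ takes its values in $\{-S,0,S\}$. As a function of one coordinate $u$, $g_d$ is therefore of the form
\begin{equation}\label{eq:sinusoid}
A+B\cos(Su+\theta),\qquad A\in\mathbb R,\quad B\geq0.
\end{equation}
Such a function has a simple zero if and only if $|A|<B$, that is, if and only if it changes sign. It then has exactly two zeros in each period, both simple. This gives equation~\eqref{eq:period}.

It remains to find a sign change. Consider the combination of returns $(2\pi/S)(p_0-d^{-1}\sum_{t=1}^dp_t)$. At the corresponding point, $g_d$ equals $-\E\cos(\pi d^{-1}\sum_{t=1}^d\eps_t)$, which tends to $-1$ by the ergodic theorem. For large $d$, the open sets $\{g_d>0\}$ and $\{g_d<0\}$ are thus both non-empty. Since $g_d$ is analytic, its zero set has Lebesgue measure zero. We can therefore choose $x$ in the first set and $y$ in the second such that none of the points $(y_1,\dots,y_k,x_{k+1},\dots,x_d)$, $0\leq k\leq d$, is a zero. The sign changes between two consecutive points of this list, and they differ in one coordinate only.
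\end{proof}

\subsection{Proof of Theorem~\ref{thm:clt}}\label{sec:proofCLT}

\begin{proof}
We fix a path of $p^\star$ satisfying Assumption~\ref{assum:price}. By Assumption~\ref{assum:indep}, this does not change the law of $\eps$. All probabilities below concern the signs only.

\medskip\noindent\emph{Step 1: decomposition for a fixed probe.}
Write $e^{\ii\xi_t(u)}=a_t(u)\zeta_t(u)$, where $a_t$ is the deterministic factor due to $p^\star$ and $\zeta_t$ the factor due to $\eta$. Let $g(u)=\E\zeta_t(u)$. This function is real by symmetry, and it has the form~\eqref{eq:sinusoid} because $\eta_{t+L}-\eta_t\in\{-S,0,S\}$. With $Y_t(u)=a_t(u)(\zeta_t(u)-g(u))$, we have
\begin{equation}\label{eq:decomp}
\widehat\varphi(u)=\varphi_n^\star(u)g(u)+E_n(u),\qquad\varphi_n^\star(u)=\av{a_t(u)},\qquad E_n(u)=\av{Y_t(u)}.
\end{equation}
By Assumption~\ref{assum:price}, $\varphi^\star_n$ converges locally uniformly to a continuous function $\varphi^\star$ without zeros. Hence $c\leq|\varphi_n^\star|\leq1$ on $[-R-1,R+1]$ for large $n$.

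Lemma~\ref{lem:mixing}(a) gives, for all $u$ and $u'$ and every finite set $I$,
\begin{align}
\E|E_n(u)|^2&\leq C/n,\label{eq:var}\\
\E\Big|\sum_{t\in I}\big(Y_t(u')-Y_t(u)\big)\Big|^2&\leq C\sum_{t\in I}\big(|a_t(u')-a_t(u)|^2+|u'-u|^2\big).\label{eq:incr}
\end{align}
The empirical distributions of $p^\star_{t+L}-p^\star_t$ are tight, so
\begin{equation}\label{eq:tight}
\av{|a_t(u_n)-a_t(u)|^2}\to0\qquad\text{whenever }u_n\to u.
\end{equation}

\medskip\noindent\emph{Step 2: the dips correspond to the simple zeros.}
There are $\mathcal O(\sqrt n)$ grid points in $[-R-1,R+1]$. By~\eqref{eq:var}, $|E_n|\leq h^2/2$ at all of them, except on an event of probability $\mathcal O(n^{-1/2}h^{-4})=\mathcal O(n^{-1/10})$. We work outside this event, with $n$ large. Let $\mathcal Z$ be the zero set of $g$. The form~\eqref{eq:sinusoid} leaves four cases.
\begin{itemize}
\item If $|A|>B$, then $|g|\geq c$, and the first inequality in~\eqref{eq:dip} never holds.
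\item If $A=B=0$, the second inequality never holds.
\item If $|A|=B>0$, then $|g(u)|$ is of exact order $\dist(u,\mathcal Z)^2$. The first inequality forces $\dist(u,\mathcal Z)\leq Ch$. Then $|\widehat\varphi(u+h)|\leq Ch^2$, and the second one fails.
\item If $|A|<B$, then $|g(u)|$ is of exact order $\dist(u,\mathcal Z)$. The grid points satisfying the first inequality lie within $Ch^2$ of $\mathcal Z$. They satisfy the second one, since $|\widehat\varphi(u+h)|\geq ch$. Around each zero in $[-R,R]$, they form a cluster of diameter $\mathcal O(h^2)$ that contains the nearest grid point. The leftmost minimizer of $|\widehat\varphi|$ in this cluster is its only dip. Zeros outside $[-R,R]$ are at a fixed distance from this interval and give no dip.
\end{itemize}
With probability tending to one, the dips are thus in bijection with the simple zeros of $g$ in $[-R,R]$, and lie within $Ch^2$ of them.

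\medskip\noindent\emph{Step 3: the selected probe.}
Choose a positive rational $w$ with $Sw\notin\pi\mathbb Z$. As $L\to\infty$, mixing implies that $(\eps_{-L},\eps_0,\eps_L)$ converges in law to three independent symmetric signs. Hence $g(u)$ tends to
$$\cos\frac{Sw}2\,\cos\frac{S(u+w)}2\,\cos\frac{Su}2=\frac12\cos\frac{Sw}2\left[\cos\frac{Sw}2+\cos\Big(Su+\frac{Sw}2\Big)\right].$$
This limit changes sign, because $0<|\cos(Sw/2)|<1$. For large $L$ and $R$, the function $g$ therefore has at least three simple zeros in $[-R,R]$.

Consider the first probe of the enumeration with this property. Applying Step~2 to it and to its finitely many predecessors shows that it is selected with probability tending to one. We fix this probe. Let $z_1<z_2<z_3$ be its three leftmost zeros in $[-R,R]$. Then $z_3-z_1=2\pi/S$, and $d_k:=\varphi^\star(z_k)g'(z_k)\neq0$.

\medskip\noindent\emph{Step 4: rate of the dips.}
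For $u$ in a fixed neighbourhood of $z_k$, we have $|\varphi_n^\star(u)g(u)|\geq2c|u-z_k|$. By~\eqref{eq:var},
$$\proba\big(|\widehat\varphi(u)|\leq c|u-z_k|\big)\leq\frac{C}{n|u-z_k|^2}.$$
For $K\geq1$, the sum of these bounds over the grid points with $|u-z_k|>K/\sqrt n$ is at most $C/K$. At the grid point $u^0$ nearest to $z_k$, we have $\E|\widehat\varphi(u^0)|^2\leq C/n$, so $|\widehat\varphi(u^0)|>cK/\sqrt n$ has probability at most $C/K^2$. Since $|\widehat\varphi(\widetilde z_k)|\leq|\widehat\varphi(u^0)|$, we get
\begin{equation}\label{eq:rate}
\limsup_{n\to\infty}\proba\left(\sqrt n\,|\widetilde z_k-z_k|>K\right)\leq C/K.
\end{equation}

\medskip\noindent\emph{Step 5: the Gaussian limit.}
Outside the event in~\eqref{eq:rate}, $\widetilde z_k$ is one of at most $2K+1$ deterministic points. We apply~\eqref{eq:incr} and~\eqref{eq:tight} to each of them, and then let $K\to\infty$. This gives $E_n(\widetilde z_k)=E_n(z_k)+o_\proba(n^{-1/2})$. Since $E_n(z_k)=\widehat\varphi(z_k)$, equation~\eqref{eq:decomp} yields
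$$\widehat\varphi(\widetilde z_k)=d_k(\widetilde z_k-z_k)+\widehat\varphi(z_k)+o_\proba(n^{-1/2}).$$
By~\eqref{eq:decomp} and the bound $|E_n|\leq h^2/2$, we also have $\widehat d_k\to d_k$ in probability. Therefore
$$\widehat z_k-z_k=-\re\big(\widehat\varphi(z_k)/d_k\big)+o_\proba(n^{-1/2}),$$
and a first-order expansion of~\eqref{eq:estimator} gives
$$\widehat S-S=\av{\psi_t}+o_\proba(n^{-1/2}),\qquad\psi_t=\frac{S^2}{2\pi}\re\left(\frac{e^{\ii\xi_t(z_3)}}{d_3}-\frac{e^{\ii\xi_t(z_1)}}{d_1}\right).$$

The $\psi_t$ are uniformly bounded, and centred because $g(z_1)=g(z_3)=0$. For a fixed lag $l$, $\E[\psi_t\psi_{t+l}]$ is a bounded continuous function, the same for all $t$, of finitely many consecutive mid-price returns. Its time average converges by Assumption~\ref{assum:price}, and it is bounded by $C\alpha(|l|-2L)$. By dominated convergence, $n\Var\av{\psi_t}$ tends to
\begin{equation}\label{eq:omega}
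\omega^2=\sum_{l\in\mathbb Z}\ \lim_{n\to\infty}\av{\E[\psi_t\psi_{t+l}]}.
\end{equation}
Lemma~\ref{lem:mixing}(b) gives the convergence in distribution.

\medskip\noindent\emph{Step 6: the standard error.}
For complex sequences, define the seminorm $\|x\|^2=(Mm)^{-1}\sum_j|\sum_{t\in I_j}x_t|^2$, so that $\widehat\omega=\|\widehat\psi\|$. At each fixed lag, a vanishing proportion of the pairs of dates straddles two blocks. The argument leading to~\eqref{eq:omega} thus gives $\E\|\psi\|^2\to\omega^2$. Moreover, $\|\psi\|^2$ is an average of $M$ terms bounded by $Cm$. By~\eqref{eq:cov}, its variance is $\mathcal O(m^2/M)=o(1)$. Hence $\|\psi\|\to\omega$ in probability.

Lemma~\ref{lem:mixing}(a) gives $\|e^{\ii\xi(z_k)}\|=\mathcal O_\proba(1)$. For a deterministic $u_n=z_k+\mathcal O(n^{-1/2})$, we have
$$e^{\ii\xi_t(u_n)}-e^{\ii\xi_t(z_k)}=Y_t(u_n)-Y_t(z_k)+a_t(u_n)g(u_n).$$
By~\eqref{eq:incr} and~\eqref{eq:tight}, the expected squared seminorm of this sequence is $o(1)+\mathcal O(m/n)$. As in Step~5, the resulting convergence in probability extends to $u_n=\widetilde z_k$. Since $\widehat S$ and $\widehat d_k$ are consistent, $\|\widehat\psi-\psi\|\to0$ in probability, and thus $\widehat\omega\to\omega$.

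\medskip\noindent\emph{Step 7: positivity of $\omega$.}
Let $\eps$ be a Markov chain with positive transition probabilities. Let $\Gamma_s$ be the change in $\sum_t\psi_t$ when $\eps_s$ is switched from $-1$ to $1$. Away from the ends of the sample, it is a fixed function $\Gamma$ of the neighbouring signs and of the $4L$ mid-price returns around $s$.

Condition on the signs outside one residue class modulo $2L+1$. The remaining signs are then independent, each takes both values with probability at least $c$, and no $\psi_t$ involves two of them. So $\Var(\sum_t\psi_t)\geq c\sum_s\E\Gamma_s^2$, where $s$ runs over the class. Averaging over the classes gives $\omega^2\geq c\int\E\Gamma^2\,d\mu_{4L}$.

If $\omega=0$ and $\mu_{4L}$ has full support, then $\Gamma$ vanishes identically. For fixed signs, $\Gamma$ is a trigonometric polynomial in the mid prices. Its frequencies are the vectors $\pm(w,-z_k-w,z_k)$ placed at the dates $(t-L,t,t+L)$, for $k\in\{1,3\}$ and $t\in\{s-L,s,s+L\}$. They are all distinct because $w>0$, so every coefficient vanishes. The terms $t=s+L$ and $t=s-L$ give $e^{\ii Sw}=1$ and $e^{\ii Sz_1}=1$. Then $\zeta_t(z_1)=1$, which contradicts $g(z_1)=0$.
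\end{proof}

\section{Proofs for small spreads}\label{sec:proofSmall}

\subsection{Proof of the upper bound in Theorem~\ref{thm:small}}

\begin{proof}
Fix $\delta>0$ so small that $\beta=(v+2\delta)/(2\kappa^2v)$ satisfies $\beta<1/2$ and $\beta-1/2<-b+\vartheta$.

There is a filter $(c_j)$ as in~\eqref{eq:v}, with variance less than $v+\delta$, such that $|c_j|<1$ for all $j\neq0$. To see this, start from any filter with variance less than $v+\delta$. Divide it by a coefficient of largest modulus and shift that coefficient to the index $0$; this does not increase the variance. Then add a small $\theta>0$ at the index $0$, subtract $\theta$ at an index outside the support, and divide by $1+\theta$.

Let $Z_t=\sum_jc_jp_{t+j}$ and $Z_t^\star=\sum_jc_jp^\star_{t+j}$. We define
$$\check u=\inf\left\{u\geq0:\left|\av{e^{\ii uZ_t}}\right|\leq\frac{\log n}{\sqrt n}\right\},\qquad\check S=\frac{\pi}{\check u}.$$
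As in~\eqref{eq:decomp}, write
$$\av{e^{\ii uZ_t}}=\varphi_n^\star(u)g(u)+E_n(u),\qquad\varphi_n^\star(u)=\av{e^{\ii uZ_t^\star}},\qquad g(u)=\prod_j\cos\frac{Sc_ju}2.$$
Let $U=\pi/(\kappa s_n)$, so that $\pi/S\leq U$ and $U^2=\log n/(\kappa^2v)$. All the bounds below are uniform in $S$ and $p^\star$. We use twice the inequality $\sup_{[0,U]}|F|^2\leq U\int_0^U|F'|^2$, valid when $F(0)=0$.

Given $p^\star$, the derivative $E_n'(u)$ is an average of centred, finitely dependent terms bounded by $C(1+|Z_t^\star|)$. Hence $\E|E_n'(u)|^2\leq C/n$, and
\begin{equation}\label{eq:supE}
\sup_{[0,U]}|E_n|=\mathcal O_\proba\left(\sqrt{\log n/n}\right).
\end{equation}

We next bound $|\varphi_n^\star|$ from below. For large $n$, $Z_t^\star$ is centred and infinitely divisible, with variance at most $v+2\delta$. By the L\'evy-Khintchine formula, its characteristic function $\varphi^\star$ satisfies $|(\log\varphi^\star)''|\leq v+2\delta$. On $[0,U]$, we therefore have $|\varphi^\star|\geq n^{-\beta}$ and $|(\log\varphi^\star)'|\leq CU$.

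Let $F_t(u)=e^{\ii uZ_t^\star}/\varphi^\star(u)-1$. Then $\E|F_t'(u)|^2\leq Cn^{2\beta}\log n$. Put $\rho=1/2-\beta>0$. For lags $l\geq n^\rho$, the contributions of $J$ to $Z_t^\star$ and $Z^\star_{t+l}$ are independent, so
$$\E\big[F_t(u)\overline{F_{t+l}(u')}\big]=e^{uu'r_l}-1,$$
where $r_l=\mathcal O(l^{2H-2})$ is the autocovariance of the Gaussian part of $Z^\star$. Differentiating in $u$ and $u'$ gives
$$\big|\E\big[F_t'(u)\overline{F'_{t+l}(u)}\big]\big|=|r_l+u^2r_l^2|\,e^{u^2r_l}\leq Cn^{-\rho(2-2H)}.$$
Using the Cauchy-Schwarz inequality for the shorter lags, we get
$$\E\left|\av{F_t'(u)}\right|^2\leq C\left(n^{-\rho}\log n+n^{-\rho(2-2H)}\right).$$
Thus $\sup_{[0,U]}|\varphi_n^\star/\varphi^\star-1|\to0$ in probability, and $|\varphi_n^\star|\geq n^{-\beta}/2$ on $[0,U]$ with probability tending to one.

Since $g(\pi/S)=0$, equation~\eqref{eq:supE} shows that $\check u\leq\pi/S$ with probability tending to one. On $[0,\pi/S]$, the condition $|c_j|<1$ for $j\neq0$ gives $g(u)\geq c\cos(Su/2)\geq c(1-Su/\pi)$. Evaluating the decomposition at $\check u$ yields, with probability tending to one,
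$$0\leq1-S/\check S\leq Cn^{\beta-1/2}\log n.$$
As $S\leq1$, the upper bound in (i) follows.
\end{proof}

\subsection{Proof of the lower bounds in Theorem~\ref{thm:small}}

We match two characteristic functions on a band of frequencies and bound the remainder against a heavy-tailed density, as is classical in deconvolution~\cite{Fan,BM}. Lemma~\ref{lem:fbm}(b) then handles the dependence with no loss in the constant.

\begin{proof}
For (i), take $S=\kappa s_n$ and $S'=S+3n^{-b-\vartheta}$. For (ii), let $S$ and $S'$ be the given spreads. In both cases, $s=\max(\kappa s_n,S,S')$ is equivalent to $\kappa s_n$. Fix a small $\delta>0$, take $\chi_\pm$ from Lemma~\ref{lem:cos}, and put
$$T=(1-\delta)\pi/s,\qquad v_0=(1-\delta)v.$$

Let $\chi_0$ be the characteristic function of the compound Poisson law with intensity $1/\log n$ and jump density proportional to $(1+x^2)^{-2}$. Let $(J_t)$ and $(J_t')$ be i.i.d.\ sequences with characteristic functions
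$$\chi_0(u)\chi_-(Su/2)\chi_+(S'u/2)\qquad\text{and}\qquad\chi_0(u)\chi_-(S'u/2)\chi_+(Su/2).$$
These laws are symmetric and infinitely divisible, with variance $\mathcal O(1/\log n)$. So $\sigma B^H+J$ and $\sigma B^H+J'$ belong to $\mathcal M_n$ for large $n$.

Let $\nu_0$ and $\nu_1$ be the laws of $J_t+S\eps_t/2$ and $J_t'+S'\eps_t/2$. With $\Psi(x,y)=\cos(x/2)\chi_-(x/2)\chi_+(y/2)$, the difference between their characteristic functions is
$$D(u)=\chi_0(u)\left[\Psi(Su,S'u)-\Psi(S'u,Su)\right].$$
By Lemma~\ref{lem:cos}, $D$ vanishes on $[-T,T]$. All the derivatives of $\Psi$ are bounded, and so are the first two of $\chi_0$, uniformly in $n$. Therefore
$$|D(u)|+|D'(u)|+|D''(u)|\leq C|S-S'|(1+|u|).$$

Let $q_k$ be the density of $\nu_k*\mathcal N(0,v_0)$. Consider the event where the component $\chi_0$ has exactly one jump and the other components add up to a value in $[-1,1]$. It shows that $q_0(x)\geq c/((1+x^4)\log n)$. The Fourier transform of $q_0-q_1$ is $D(u)e^{-v_0u^2/2}$. By Plancherel's formula, the squared Hellinger distance satisfies
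\begin{align*}
\mathcal H^2=\int\left(\sqrt{q_0}-\sqrt{q_1}\right)^2&\leq C\log n\int(1+x^4)(q_0-q_1)^2dx\\
&\leq C|S-S'|^2\log n\int_{|u|>T}(1+|u|)^6e^{-v_0u^2}du\\
&\leq|S-S'|^2\,n^{-(1-\delta)^3/\kappa^2+o(1)}.
\end{align*}

Take $Q$ from Lemma~\ref{lem:fbm}(b). We pass from the first model to the second in $Q$ steps, each of which replaces $\nu_0$ by $\nu_1$ on one residue class $I$ modulo $Q$. By that lemma, the laws of the returns before and after a step are obtained from $q_0^{\otimes I}$ and $q_1^{\otimes I}$ by the same operation: extend by zero, take increments, and add an independent vector. Their total variation distance is thus at most that of the two product laws, which is at most $\sqrt{|I|}\,\mathcal H$. The total variation distance between the two models is therefore at most
$$Q\sqrt{n+1}\,\mathcal H\leq|S-S'|\,n^{\frac12\left(1-(1-\delta)^3/\kappa^2\right)+o(1)}.$$

For $\delta$ small enough, this tends to zero in both cases. This proves (ii). In case (i), the events $\{|\bar S-S|\leq n^{-b-\vartheta}\}$ and $\{|\bar S-S'|\leq n^{-b-\vartheta}\}$ are disjoint. The error probabilities in the two models thus add up to at least $1-o(1)$, which proves the lower bound.
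\end{proof}

\end{document}
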